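# Complexity of a Random Energy Landscape from Two Moments of the Hessian Determinant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an $N$-dimensional parabolic well of curvature $\mu>0$ perturbed by a twice continuously differentiable, stationary and isotropic Gaussian potential. We prove that the mean number of its stationary points obeys $e^{N\Sigma}\le N_{tot}\le 3N^{5/4}e^{N\Sigma}$ for every $N$, where $\Sigma(\mu)$ is the complexity found by Fyodorov, positive below a critical curvature $\mu_c$ and zero above it. The proof uses two moments of a determinant and a shift of one Gaussian variable. It involves no eigenvalues, saddle points or large deviations. A separate calculation, starting from the joint density of GOE eigenvalues, gives $N_{tot}$ exactly for all $N$, together with its leading asymptotics at fixed $\mu\ne\mu_c$.

---

The number of stationary points is the most basic measure of how rugged a random landscape is, and the problem of counting them connects the optics of random surfaces with the theory of glasses [1–3]. A standard testing ground is the function

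$$
\mathcal H(\mathbf x)=\frac{\mu}{2}|\mathbf x|^2+V(\mathbf x),\qquad \mathbf x\in\mathbb R^N,\quad \mu>0, \tag{1}
$$

in which a confining well competes with a centred Gaussian potential of covariance

$$
\langle V(\mathbf x)V(\mathbf x')\rangle=Nf\!\left(\frac{|\mathbf x-\mathbf x'|^2}{2N}\right). \tag{2}
$$

Brackets denote the average over all random variables present. We assume throughout that $V$ is almost surely $C^2$, that $f$ is $C^2$ on $[0,\infty)$, and that $J^2=f''(0)>0$ does not depend on $N$. We put $m=\mu/J$.

Fyodorov [1] expressed the mean number $N_{tot}$ of stationary points of (1), for finite $N$, through the eigenvalue density of the Gaussian Orthogonal Ensemble (GOE). From this he found the complexity $\Sigma=\lim_{N\to\infty}N^{-1}\ln N_{tot}$:

$$
\Sigma=\begin{cases}S(m),& m\le 1,\\ 0,& m\ge 1,\end{cases}
\qquad S(m)=\frac{m^2-1}{2}-\ln m. \tag{3}
$$

Since $S(m)=(1-m)^2+O(|1-m|^3)$, the complexity vanishes quadratically at $\mu_c=J$, the point where glassy behaviour sets in [3]. We shall prove (3) in the stronger form

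$$
\boxed{\;e^{N\Sigma}\le N_{tot}\le 3N^{5/4}\,e^{N\Sigma}\quad\text{for all }N\ge1,\ \mu>0.\;} \tag{4}
$$

Afterwards we solve the finite-$N$ problem exactly and recover the prefactors.

We first reduce the count to a determinant. This is the usual Kac–Rice step [1,2], for which stationarity offers a shortcut. Let $n(\mathbf h)$ be the number of solutions of $\nabla\mathcal H(\mathbf x)=\mathbf h$. The translation $\mathbf x\to\mathbf x+\mathbf h/\mu$ shows that $\langle n(\mathbf h)\rangle=N_{tot}$ for every $\mathbf h$. For any probability density $\varphi$, the area formula for $C^1$ maps [4] states that

$$
\int\varphi(\mathbf h)\,n(\mathbf h)\,d\mathbf h=\int\varphi\big(\mu\mathbf x+\nabla V(\mathbf x)\big)\,\big|\det\big(\mu I+\nabla^2V(\mathbf x)\big)\big|\,d\mathbf x .
$$

Average both sides. By stationarity the derivatives of $V$ may then be taken at the origin, and the integral of $\varphi$ on the right gives $\mu^{-N}$. Differentiating (2) shows that $\nabla^2V(0)=JW/\sqrt N$, where $W$ is a centred symmetric Gaussian matrix with

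$$
\langle W_{ij}W_{kl}\rangle=\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}. \tag{5}
$$

Hence

$$
N_{tot}=a^{-N}\big\langle|\det(aI+W)|\big\rangle,\qquad a=m\sqrt N. \tag{6}
$$

The difficulty lies in the modulus. In [1] it is handled by a supersymmetric integral for the GOE density, whose saddle points must be analysed separately inside and outside the spectrum; see also the review [5]. Following the method of Auffinger, Ben Arous and Černý [6], Auffinger and Zeng [7] gave a rigorous treatment based on the semicircle law and the large deviation principle for the extreme eigenvalue. Ben Arous, Bourgade and McKenna [8] use concentration of random determinants and solve a variational problem, which allows them to treat anisotropic wells too. Kent-Dobias [9] has recently rederived (3) from an ansatz of minimal supersymmetry breaking.

Our route is to bound the modulus from below by the determinant times a phase, and from above by the Cauchy–Schwarz inequality. The ingredients are familiar. The mean of a Hessian determinant is a classical calculation in the theory of the Euler characteristic [2], second moments of characteristic polynomials are known explicitly [10], and the change of measure is that of Cameron and Martin. What we have not found in earlier work is that, with suitable weights, the two bounds meet on the exponential scale.

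Both moments follow from one observation. The right side of (5) equals $\langle g_ig_jg_kg_l\rangle$, where $g$ is a standard Gaussian vector in $\mathbb R^N$, which we take independent of $W$. For a polynomial $F$ in the matrix entries and any fixed complex matrix $A$, Gaussian integration by parts therefore gives

$$
\begin{aligned}
\frac{d}{dt}\langle F(A+tW)\rangle
&=t\sum_{i,j,k,l}\langle W_{ij}W_{kl}\rangle\,\big\langle(\partial_{ij}\partial_{kl}F)(A+tW)\big\rangle\\
&=t\,\Big\langle \partial_s^2F(A+tW+s\,gg^T)\big|_{s=0}\Big\rangle .
\end{aligned} \tag{7}
$$

A determinant is affine along a rank-one direction: $\det(M+s\,gg^T)=\det M+s\,g^T\mathrm{adj}(M)g$. For $F=\det$ the right side of (7) thus vanishes, and

$$
\langle\det(A+tW)\rangle=\det A. \tag{8}
$$

Next take $F=\det^2$ and $A=xI$, and write $D_N(x,t)=\langle\det(xI+tW)^2\rangle$, with $D_0=1$. The second derivative in (7) is now $2\,(g^T\mathrm{adj}(M)g)^2$ with $M=xI+tW$. The law of $M$ is rotation invariant, so we may replace $g$ by $|g|e_1$. The entry $\mathrm{adj}(M)_{11}$ is the determinant of the same ensemble in dimension $N-1$, and $\langle|g|^4\rangle=N(N+2)$. Therefore

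$$
\partial_tD_N(x,t)=2N(N+2)\,t\,D_{N-1}(x,t). \tag{9}
$$

At $x=0$ we have $D_N(0,t)=t^{2N}D_N(0,1)$, so (9) reads $D_N(0,1)=(N+2)D_{N-1}(0,1)$. Using $N!\le e\sqrt N(N/e)^N$ and $(N+1)(N+2)\le6N^2$, we obtain

$$
\langle(\det W)^2\rangle=\tfrac12(N+2)!\le 9N^{5/2}(N/e)^N. \tag{10}
$$

The weights are exponentials of $T=\mathrm{Tr}\,W/(N+2)$. By (5), $\langle W_{ij}T\rangle=\delta_{ij}$ and $v=\langle T^2\rangle=N/(N+2)<1$. Thus $W-(T/v)I$ is independent of $T$, and completing the square in $T$ gives

$$
\langle F(W)\,e^{zT}\rangle=e^{vz^2/2}\,\langle F(W+zI)\rangle. \tag{11}
$$

This holds for real $z$ and any continuous $F$ of polynomial growth. When $F$ is a polynomial, both sides are entire in $z$, so it holds for complex $z$ as well.

For the lower bound take $z=ib$ with $b$ real. By (11) and (8),

$$
\big\langle|\det(aI+W)|\big\rangle\ \ge\ \big|\big\langle\det(aI+W)\,e^{ibT}\big\rangle\big|=e^{-vb^2/2}\,|a+ib|^N. \tag{12}
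$$

Hence $N_{tot}\ge e^{-b^2/2}(1+b^2/a^2)^{N/2}$. For $m\le1$ the choice $b^2=N-a^2$ gives $N_{tot}\ge e^{NS(m)}$. For $m\ge1$ the choice $b=0$ gives $N_{tot}\ge1$. This is the left inequality in (4).

For the upper bound take $z=a$ and $F=|\det|$. By (11), the Cauchy–Schwarz inequality and $\langle e^{2aT}\rangle=e^{2va^2}$,

$$
\big\langle|\det(aI+W)|\big\rangle=e^{-va^2/2}\big\langle|\det W|\,e^{aT}\big\rangle\le e^{va^2/2}\,\langle(\det W)^2\rangle^{1/2}. \tag{13}
$$

With (10) this gives $N_{tot}\le3N^{5/4}e^{NS(m)}$, which settles the case $m\le1$.

The case $m>1$ follows because $N_{tot}$ is non-increasing in $m$. Indeed, let $a'<a$ and $t^2=a'^{-2}-a^{-2}$, and let $W'$ be an independent copy of $W$. Then $W/a'$ has the law of $W/a+tW'$, and (8) applied to $W'$ yields

$$
\big\langle|\det(I+W/a)|\big\rangle=\Big\langle\big|\langle\det(I+W/a+tW')\rangle_{W'}\big|\Big\rangle\le\big\langle|\det(I+W/a')|\big\rangle. \tag{14}
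$$

For $m\ge1$, therefore, $N_{tot}$ is at most its value at $m=1$, which is at most $3N^{5/4}$. This completes the proof of (4), and with it of the complexity formula (3).

Finally, we turn to the exact value of $N_{tot}$. Here too the modulus can be removed, because the *derivative* of $N_{tot}$ is a second moment.

We need one standard fact. Let $G$ be a GOE matrix, with independent centred Gaussian entries $G_{ij}$, $i\le j$, of variance $1+\delta_{ij}$. Its unordered eigenvalues $\lambda$ have density $Z_N^{-1}|\Delta(\lambda)|\prod_i(4\pi)^{-1/2}e^{-\lambda_i^2/4}$, where [11]

$$
\Delta(\lambda)=\prod_{i<j}(\lambda_i-\lambda_j),\qquad Z_N=2^{N(N-1)/4}\prod_{j=1}^N\frac{\Gamma(1+j/2)}{\Gamma(3/2)}.
$$

Equivalently, if $y$ is the diagonal of the matrix and $h$ is a symmetric function,

$$
\langle h(\lambda)\rangle=Z_N^{-1}\big\langle|\Delta(y)|\,h(y)\big\rangle. \tag{15}
$$

Since $\Delta$ is translation invariant, (15) also holds for $G+\eta I$ with any independent real $\eta$. In particular it holds for $aI+W$, which by (5) has the law of $G+(a+\xi)I$ with $\xi$ an independent standard Gaussian. Its diagonal $y$ has mean $(a,\dots,a)$ and covariance $2\delta_{ij}+1$.

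Put $\Pi=\prod_j|y_j|$. Differentiating (6) and then applying (15), we get

$$
-a^{N+1}\frac{dN_{tot}}{da}=\frac1{Z_N}\sum_i\Big\langle(y_i-a)\frac{|\Delta|\,\Pi}{y_i}\Big\rangle
=\frac1{Z_N}\sum_i\Big\langle\Big(2\partial_i+\sum_k\partial_k\Big)\frac{|\Delta|\,\Pi}{y_i}\Big\rangle. \tag{16}
$$

The last step is Gaussian integration by parts, with derivatives taken in the sense of distributions. The function $|\Delta|\Pi/y_i$ is $\mathrm{sign}(y_i)$ times the locally Lipschitz function $|\Delta|\prod_{j\ne i}|y_j|$, so its derivative consists of a regular part and a jump term. As $\sum_k\partial_k|\Delta|=0$, the regular parts add up to

$$
|\Delta|\,\Pi\sum_{i\ne k}\left[\frac{2}{y_i(y_i-y_k)}+\frac1{y_iy_k}\right]=0,
$$

the terms $(i,k)$ and $(k,i)$ cancelling. There remain the $N$ jump terms $6\,\delta(y_i)\,|\Delta|\prod_{j\ne i}|y_j|$, which have equal averages.

Take $i=N$. At $y_N=0$ we have

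$$
|\Delta(y)|\prod_{j<N}|y_j|=|\Delta(y_1,\dots,y_{N-1})|\prod_{j<N}y_j^2,
$$

so the modulus has turned into a square. The density of $y_N$ at zero is $e^{-a^2/6}/\sqrt{6\pi}$. Given $y_N=0$, the common shift $\eta=a+\xi$ is Gaussian with mean $2a/3$ and variance $2/3$, and the block $G'=(G_{ij})_{i,j<N}$ is unaffected. Reading (15) backwards in dimension $N-1$ gives

$$
-a^{N+1}\frac{dN_{tot}}{da}=N\sqrt{\frac6\pi}\,\frac{Z_{N-1}}{Z_N}\,e^{-a^2/6}\,\big\langle\det(G'+\eta I)^2\big\rangle, \tag{17}
$$

where $\eta$ now has this conditional law.

The last average comes from (9). Write $D_n(x,t)=\sum_{k=0}^nd_{n,k}\,x^{2k}t^{2(n-k)}$. Then $d_{k,k}=1$ and $(n-k)d_{n,k}=n(n+2)d_{n-1,k}$, whence

$$
D_n(x,1)=n!\sum_{k=0}^n\binom{n+2}{k+2}\frac{x^{2k}}{k!}. \tag{18}
$$

The variable $\eta$ has the same moments as $2a/3+\xi+i\xi'/\sqrt3$, where $\xi,\xi'$ are independent standard Gaussians. The average in (17) is therefore $\langle D_{N-1}(2a/3+i\xi'/\sqrt3,\,1)\rangle$, which we express through the Hermite polynomials $\mathrm{He}_k(x)=\langle(x+i\xi')^k\rangle$. We integrate (17), noting from (6) that $N_{tot}\to1$ as $a\to\infty$, and simplify the constant by the duplication formula for $\Gamma$. For every $N\ge1$ the result is

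$$
\begin{gathered}
N_{tot}=1+c_N\int_{m\sqrt N}^\infty\frac{e^{-b^2/6}\,p_{N-1}(b)}{b^{N+1}}\,db,\\
c_N=\sqrt{\frac3\pi}\;2^{N/2}\,\Gamma\Big(\frac{N+1}2\Big),\qquad
p_n(b)=\sum_{k=0}^n\binom{n+2}{k+2}\frac{\mathrm{He}_{2k}(2b/\sqrt3)}{3^k\,k!}.
\end{gathered} \tag{19}
$$

For example, $N=2$ gives $N_{tot}=1+2e^{-m^2/3}/(\sqrt3\,m^2)$. Formula (19) evaluates the same quantity as the finite-$N$ solution of [1]. That solution absorbs $|\det|$ into a Vandermonde factor of size $N+1$ and then quotes the GOE one-point function, which takes different forms for even and odd $N$. We have needed neither that function nor the distinction of parity.

The prefactors follow from (19) by the law of large numbers. Summing (18) gives

$$
\sum_nD_n(x,1)\frac{z^n}{n!}=(1-z)^{-3}e^{x^2z/(1-z)},
$$

a close relative of the generating function of Kösters [10]. Setting $x=2b/3+i\xi'/\sqrt3$ and doing the Gaussian integral, we find for small $z$

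$$
\sum_np_n(b)z^n=(1-z)^{-5/2}\phi(z),\qquad \phi(z)=\Big(1-\frac z3\Big)^{-1/2}\exp\frac{4b^2z}{3(3-z)}. \tag{20}
$$

The Taylor coefficients of $\phi$ are non-negative, and $\phi(1)=\sqrt{3/2}\,e^{2b^2/3}$. Thus $\phi(z)/\phi(1)=\langle z^K\rangle$ for a random integer $K\ge0$. Differentiating at $z=1$ shows that $K$ has mean $b^2+\frac14$ and variance $2b^2+\frac38$.

The Taylor coefficients $\gamma_j$ of $(1-z)^{-5/2}$ are increasing, with $\gamma_j\sim4j^{3/2}/(3\sqrt\pi)$. We set $\gamma_j=0$ for $j<0$. Then $p_n(b)=\phi(1)\langle\gamma_{n-K}\rangle$, and with $b=u\sqrt N$ formula (19) becomes

$$
N_{tot}=1+\kappa_N\int_m^\infty e^{NS(u)}\,\langle\gamma_{N-1-K}\rangle\,\frac{du}u. \tag{21}
$$

Here $\kappa_N=\sqrt{3/2}\,c_N(e/N)^{N/2}$, which tends to $3$ by Stirling's formula.

For $u\ge1$ we use $\gamma_{N-1-K}\le\gamma_Nu^{N-K}$ and $\langle u^{-K}\rangle=\phi(1/u)/\phi(1)$. Collecting the exponents gives

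$$
e^{NS(u)}\langle\gamma_{N-1-K}\rangle\le\gamma_N\exp\Big[-N\frac{(u-1)^3}{2(3u-1)}\Big].
$$

So $N_{tot}-1$ is exponentially small when $m>1$. When $m<1$, the range $u\ge1$ contributes only $O(N^{3/2})$.

On the remaining range $[m,1]$ put $u=m+w/N$. For fixed $w$ we have $N[S(u)-S(m)]\to-w(1-m^2)/m$. Chebyshev's inequality gives $K/N\to m^2$ in probability, so the bounded quantity $N^{-3/2}\langle\gamma_{N-1-K}\rangle$ tends to $4(1-m^2)^{3/2}/(3\sqrt\pi)$. Since $S$ is convex and $S(1)=0$, we also have $N[S(u)-S(m)]\le-wS(m)/(1-m)$, so dominated convergence applies. As $N\to\infty$ at fixed $m$, we conclude that

$$
N_{tot}\sim4\sqrt{\frac{N(1-m^2)}{\pi}}\;e^{NS(m)}\quad(0<m<1),\qquad\quad N_{tot}\to1\quad(m>1). \tag{22}
$$

These are the asymptotic forms obtained in [1], including the factor $\sqrt{1-m^2}$, with the constants of proportionality made explicit.

In summary, the complexity of the landscape (1)–(2) and its transition at $\mu_c=J$ follow from the two moments (8) and (10) together with the shift (11). An imaginary shift gives the lower bound, a real shift gives the upper bound, and monotonicity in $\mu$ covers the phase of vanishing complexity. The same second-moment recursion, combined with the GOE joint density, gives the exact count (19) and its asymptotics (22). All these statements concern the mean total number of stationary points; we have not addressed its typical value or the distribution of indices.

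---

[1] Y. V. Fyodorov, Phys. Rev. Lett. **92**, 240601 (2004); arXiv:cond-mat/0401287.

[2] R. J. Adler and J. E. Taylor, *Random Fields and Geometry* (Springer, 2007), Chap. 11.

[3] M. Mézard and G. Parisi, J. Phys. I France **1**, 809 (1991); L. F. Cugliandolo, J. Kurchan and P. Le Doussal, Phys. Rev. Lett. **76**, 2390 (1996).

[4] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions* (CRC Press, 1992), Sec. 3.3.

[5] Y. V. Fyodorov, *High-dimensional random fields and random matrix theory*, arXiv:1307.2379.

[6] A. Auffinger, G. Ben Arous and J. Černý, Commun. Pure Appl. Math. **66**, 165 (2013).

[7] A. Auffinger and Q. Zeng, *Complexity of Gaussian random fields with isotropic increments*, arXiv:2007.07668, Theorem 1.1 and Lemma 2.2.

[8] G. Ben Arous, P. Bourgade and B. McKenna, *Exponential growth of random determinants beyond invariance*, arXiv:2105.05000; *Landscape complexity beyond invariance and the elastic manifold*, arXiv:2105.05051.

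[9] J. Kent-Dobias, *Stationary point complexity via minimal supersymmetry breaking*, arXiv:2606.28298, Sec. 3.1.

[10] H. Kösters, *On the second-order correlation function of the characteristic polynomial of a real symmetric Wigner matrix*, arXiv:0803.0932.

[11] M. L. Mehta, *Random Matrices*, 3rd ed. (Elsevier, 2004), Chaps. 3 and 17.
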